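# The exact privacy cost of anisotropic noise in Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping the noise of a learning algorithm to the sensitivity of its gradients improves the Girsanov bound on its privacy loss. That bound grows linearly in time, whereas for $\kappa$-strongly convex losses and isotropic noise the privacy loss of the final state levels off. We determine exactly how these two effects combine. If the noise covariance has condition number $K$ and the dimension is at least three, the worst-case privacy loss equals the Girsanov bound until time $(\log K)/(2\kappa)$. Only then does it begin to follow the isotropic curve. The plateau is therefore multiplied by exactly $1+\frac14\log K$. The term $\frac14\log K$ is asymptotically sharp for invariant measures too, even for almost perfectly conditioned losses. For quadratic losses with a common Hessian, the sharp coefficient is $\frac1{2\pi}$ instead. As an application, we find the asymptotically optimal covariance under a trace budget when the data affect a low-dimensional subspace.

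## 1 Introduction

A private learning algorithm usually releases its final parameters and hides the path that led to them. For convex losses this helps, because the dynamics forget old gradients (Feldman et al., 2018; Chourasia et al., 2021; Altschuler & Talwar, 2022). A second way to improve privacy is to put the noise in the directions that the data can move. This paper asks whether one can have both benefits in full.

### 1.1 Motivation

Let $f,f'$ be the losses of two adjacent datasets, and consider

$$dx_t=-\nabla f(x_t)\,dt+\Sigma^{1/2}dW_t,\qquad dx'_t=-\nabla f'(x'_t)\,dt+\Sigma^{1/2}dW_t \tag{1}$$

in $\mathbb R^d$, with a common initial law. Write $p_t,p'_t$ for the laws at time $t$. Borovykh, Kantas, Parpas and Pavliotis (2023) studied the privacy of these dynamics for anisotropic $\Sigma$. If $|\Sigma^{-1/2}(\nabla f'-\nabla f)|\le S$, their relative entropy estimate gives the Girsanov bound

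$$KL(p_t\|p'_t)\le \tfrac12S^2t. \tag{2}$$

They propose choosing $\Sigma$ to minimise this whitened sensitivity under a constraint on $\operatorname{Tr}\Sigma$. Separately, they prove a time-uniform bound for strongly convex losses and isotropic noise.

For isotropic noise and $\kappa$-strongly convex losses, the sharp time-uniform bound is now known to be $S^2/\kappa$. This raises a question: **once the noise has been shaped, does the privacy loss still level off at a height determined by $S$ and $\kappa$?**

One might expect so, since the flow contracts at rate $\kappa$ whatever the noise. However, a coordinate with little noise can copy the state of a noisy one. The copy stays legible until it has shrunk to the lower noise level. We show that this mechanism works under strong convexity, and we compute its exact cost.

### 1.2 Contribution

Let $K$ be the condition number of $\Sigma$, and set

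$$t_*=\frac{\log K}{2\kappa},\qquad \mu_t^2=S^2\left[\min(t,t_*)+\frac2\kappa\tanh\frac{\kappa(t-t_*)_+}{2}\right]. \tag{3}$$

Our main result, Theorem 2.3, says that $x_t$ is $\mu_t$-Gaussian differentially private. This is optimal for every $t$ and every $\Sigma$ in dimension $d\ge3$. In particular, (2) cannot be improved before time $t_*$, and the optimal time-uniform bound is

$$KL(p_t\|p'_t)\le\frac{S^2}{\kappa}\Big(1+\frac14\log K\Big). \tag{4}$$

We then show that the logarithm survives at stationarity, with sharp coefficient $1/4$ for general losses (Theorem 2.5) and $1/(2\pi)$ for quadratic losses with a common Hessian (Theorem 2.6). Section 3 derives the optimal membership inference and $(\epsilon,\delta)$ bounds. Section 4 treats the choice of $\Sigma$. Section 5 extends the upper bound to discrete time and to state-dependent noise.

**Related work:** The closest result is Theorem 4.2 of Bok, Su and Altschuler (2024), which gives the exact Gaussian privacy of noisy gradient descent with isotropic noise. Its continuous-time limit is the case $K=1$ of (3). Applying it to the isotropic part of a general $\Sigma$ gives the plateau $KS^2/\kappa$, in place of (4).

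The estimate of Borovykh et al. builds on Bogachev et al. (2016). Vladimirov (2023) bounds the relative entropy between invariant measures, assuming that one of the invariant densities is strongly log-concave. We make no assumption on these densities.

Our upper bound uses coupling by change of measure, due to Arnaudon, Thalmaier and Wang (2006); see also Wang (2011), Altschuler & Chewi (2023) and Bok et al. (2024). What we add to that method is the exactly optimal schedule for anisotropic noise.

Storing the history in the final iterate is an idea used by Annamalai (2024) and Steinke et al. (2024), with non-convex losses. Our lower bounds achieve it with smooth, strongly convex ones. The linear case is related to the observation of Ganguli et al. (2008) that non-normal networks can retain more Fisher information than normal ones.

**Notation and conventions:** Primes refer to the second dataset, and dots denote derivatives in one variable. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. Following Dong, Roth and Su (2022), a pair $(p,p')$ is $\mu$-GDP if

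$$p(E)\le\Phi\big(\Phi^{-1}(p'(E))+\mu\big)\quad\text{for every Borel set }E.$$

Taking complements shows that this relation is symmetric. We use without comment that relative entropy decreases under measurable maps and is jointly weakly lower semicontinuous.

## 2 A sharp privacy bound between two anisotropic SDEs

**Assumption 1.** The matrix $\Sigma$ is constant and positive definite. The functions $f,f'$ are $C^2$ and $\kappa$-strongly convex, their gradients are Lipschitz, and $h:=\Sigma^{-1/2}(\nabla f'-\nabla f)$ satisfies $|h|\le S$, where $\kappa,S>0$.

We call such a pair $(f,f')$ *admissible*. For $\lambda>0$, the process $\sqrt{\kappa/\lambda}\,x_{t/\kappa}$ is again of the form (1), with $(\kappa,S,\Sigma)$ replaced by $(1,S/\sqrt\kappa,\Sigma/\lambda)$. In the lemmas and in all continuous-time proofs we therefore take $\kappa=1$, and we rescale $\Sigma$ as convenient. Put $k=\sqrt K$ and $\ell=\log k$.

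The first lemma constructs a schedule that serves both the upper and the lower bound.

**Lemma 2.1.** Fix $t>0$. For $s\in[0,t]$ define

$$c=\max\Big\{1,\frac{2}{1+ke^{-t}}\Big\},\qquad w(s)=ce^{s-t},\qquad a(s)=\operatorname{median}\{w(s),1,kw(s)\},$$

and $\beta=k(1-a)_+-(a-1)_+$. Then $a$ is continuous and nondecreasing, $w\le a\le kw$, and

$$\int_0^te^s\beta\,ds=0,\qquad \int_0^ta\,ds=\int_0^ta^2\,ds=\mu_t^2/S^2 .$$

*Proof.* If $t\le\ell$, then $c=1$ and $a\equiv1$, and the claims are immediate.

If $t>\ell$, put $q=kw(0)=2-c\in(0,1)$. First $a=kw$ rises from $q$ to $1$. Then $a=1$ for a time $\ell$. Finally $a=w$ rises from $1$ to $c$. In the first and last phases $da=a\,ds$, so

$$\int_0^t w\beta\,ds=\int_q^1(1-a)\,da-\int_1^c(a-1)\,da=0 .$$

Similarly $\int a=\ell+c-q$ and $\int a^2=\ell+(c^2-q^2)/2$. These agree because $c+q=2$. Lastly, $c-q=2\tanh((t-\ell)/2)$. ∎

The second lemma says that a strongly convex loss can rotate stored information along a prescribed path, while contracting it at almost the minimal rate.

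**Lemma 2.2.** Let $d\ge3$ and let $\Pi$ be a two-dimensional subspace. Let $\omega,m:[0,t]\to\Pi$ be continuous, with $|\omega|=1$ and $|\Sigma^{-1/2}m|\le S$. Put

$$\Lambda=\frac{\int_0^te^s\langle\omega,m\rangle\,ds}{\big(\int_0^te^{2s}|\Sigma^{1/2}\omega|^2ds\big)^{1/2}} .$$

There is a sequence of admissible pairs, deterministic starting points and affine maps $T_j:\mathbb R^d\to\mathbb R$ along which

$$T_j(x_t)\Rightarrow\mathcal N(\Lambda,1),\qquad T_j(x'_t)\Rightarrow\mathcal N(0,1). \tag{5}$$

If $m$ is constant, one can take $\nabla f'-\nabla f\equiv m$.

The proof is in Appendix A.1. We can now state the main result.

**Theorem 2.3.** Let $t>0$, and let $\mu_t$ be given by (3).

1. For every admissible pair and every common initial law, $(p_t,p'_t)$ is $\mu_t$-GDP and $KL(p_t\|p'_t)\le\mu_t^2/2$.
2. If $d\ge3$, then for every $\Sigma$ there is a sequence of admissible pairs satisfying (5) with $\Lambda=\mu_t$. Hence both bounds in part 1 are optimal.

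*Proof.* Normalise so that $\Sigma$ has extreme eigenvalues $1$ and $K$.

*Part 1.* Let $r(s)=Se^{-s}\int_0^se^v\beta(v)\,dv$. Then $\dot r=-r+S\beta$ and $r(0)=r(t)=0$. If $t\le\ell$, then $r\equiv0$. Otherwise $\beta$ is positive, then zero, then negative, so $r>0$ on $(0,t)$.

Put $\gamma=S(a-1)/r$ where $a>1$, and $\gamma=0$ elsewhere. This function is continuous on $[0,t)$. On that interval define $y$ by $y_0=x_0$ and

$$dy_s=-\nabla f'(y_s)\,ds+\Sigma^{1/2}(u_s\,ds+dW_s),\qquad u_s=\min(a,1)\,h(y_s)+\gamma\,\Sigma^{-1/2}(x_s-y_s).$$

The difference $z=x-y$ satisfies

$$\dot z=-\big(\nabla f(x)-\nabla f(y)\big)+(1-a)_+\Sigma^{1/2}h(y)-\gamma z .$$

By strong convexity, for almost every $s$,

$$\frac{d}{ds}|z|\le-(1+\gamma)|z|+Sk(1-a)_+ . \tag{6}$$

The function $r$ satisfies (6) with equality, so $|z|\le r$. It follows that $y_s\to x_t$ as $s\uparrow t$, and that

$$|u_s|\le S\min(a,1)+\gamma r=Sa(s).$$

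By Lemma 2.1, $\int_0^t|u|^2\le\mu_t^2$. Extend $u$ to $[t,t+1]$ by a constant vector, measurable at time $t$, so that $\int_0^{t+1}|u|^2=\mu_t^2$ exactly. Let $M=\int_0^{t+1}\langle u,dW\rangle$. Novikov's criterion gives $\mathbb Ee^{\theta M}=e^{\theta^2\mu_t^2/2}$ for all real $\theta$, so $M\sim\mathcal N(0,\mu_t^2)$.

Define $d\mathbb Q=e^{-M-\mu_t^2/2}d\mathbb P$. By Girsanov's theorem, under $\mathbb Q$ the process $y$ solves the second equation in (1), with the original initial law. Thus $x_t=\lim_{s\uparrow t}y_s$ has law $p_t$ under $\mathbb P$ and law $p'_t$ under $\mathbb Q$.

The likelihood ratio of $(\mathbb P,\mathbb Q)$ has the same distribution as that of $(\mathcal N(\mu_t,1),\mathcal N(0,1))$. The Neyman–Pearson lemma gives the GDP bound, and $KL(p_t\|p'_t)\le KL(\mathbb P\|\mathbb Q)=\mu_t^2/2$.

*Part 2.* Let $\Pi$ be spanned by orthonormal eigenvectors of $\Sigma$ with eigenvalues $1$ and $K$. Since $1\le a/w\le k$, there is a continuous unit vector $\omega(s)\in\Pi$ with $|\Sigma^{1/2}\omega|=a/w$.

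Take $m=S\,\Sigma\omega/|\Sigma^{1/2}\omega|$. Then $m\in\Pi$, $|\Sigma^{-1/2}m|=S$ and $\langle\omega,m\rangle=Sa/w$. As $w$ is proportional to $e^s$, Lemma 2.2 applies with

$$\Lambda=S\,\frac{\int_0^ta}{(\int_0^ta^2)^{1/2}}=\mu_t .\qquad∎$$

By strong convexity, $p_t$ and $p'_t$ converge weakly to unique invariant measures $p_\infty$ and $p'_\infty$. This gives the following corollary.

**Corollary 2.4.** Under Assumption 1, the bound (4) holds for all $t\in[0,\infty]$. For any $\Sigma$ in dimension $d\ge3$, no smaller constant is valid for all admissible pairs and all times.

### 2.1 Comparison for the stationary and quadratic cases

The extremal pairs in Theorem 2.3 depend on $t$, start far from equilibrium, and may have large Hessians. None of these features is needed for the leading term of (4).

**Theorem 2.5.** For every $\delta\in(0,1)$ there is a dimension $d$ with the following property. Given $\kappa,S>0$, for all sufficiently large $K$ there are a diagonal $\Sigma$ of condition number $K$ and an admissible pair on $\mathbb R^d$ such that $f-f'$ is linear,

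$$\kappa I\preceq\nabla^2f\preceq(1+\delta)\kappa I,\qquad\text{and}\qquad KL(p_\infty\|p'_\infty)\ge(1-\delta)\frac{S^2}{4\kappa}\log K .$$

The proof is in Appendix A.2. It also gives growth of order $\log K$ already in dimension four.

For isotropic noise, a shifted quadratic is the worst loss. For anisotropic noise this fails in every sufficiently high fixed dimension, and it fails even if the dimension may grow with $K$.

**Theorem 2.6.** Consider admissible pairs $f'(x)=\frac12x^TAx$ and $f(x)=f'(x)-\langle m,x\rangle$.

1. For every $\Sigma$, $KL(p_\infty\|p'_\infty)\le S^2\operatorname{Tr}A^{-1}\le dS^2/\kappa$.
2. Let $Q(K)$ be the supremum of $KL(p_\infty\|p'_\infty)$ over all dimensions, all $\Sigma$ of condition number $K$ and all such pairs. Then
$$Q(K)=(1+o(1))\frac{S^2}{2\pi\kappa}\log K\qquad\text{as }K\to\infty.$$

The proof is in Appendix B.

## 3 From the sharp bound to privacy risk

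Suppose that Assumption 1 holds for every pair of adjacent datasets.

### 3.1 Membership attacks

The advantage of the best membership test is the total variation distance between $p_t$ and $p'_t$. Theorem 2.3 gives

$$\mathrm{Adv}_t\le2\Phi(\mu_t/2)-1 .$$

For $d\ge3$, thresholding the statistics $T_j$ in (5) approaches this value. It also approaches the optimal true positive rate at every false positive rate. Linear attacks therefore suffice in the worst case.

### 3.2 $(\epsilon,\delta)$-differential privacy

By the Gaussian privacy profile (Balle & Wang, 2018; Dong et al., 2022), releasing $x_t$ is $(\epsilon,\delta)$-differentially private for every $\epsilon\ge0$, with

$$\delta=\Phi\Big(\frac{\mu_t}2-\frac\epsilon{\mu_t}\Big)-e^\epsilon\,\Phi\Big(-\frac{\mu_t}2-\frac\epsilon{\mu_t}\Big).$$

The same threshold tests show that this $\delta$ is optimal for $d\ge3$. The conversion in Borovykh et al. assumes a log-Sobolev inequality for $p_t$ and a Lipschitz log-likelihood ratio. Neither assumption is needed here.

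## 4 Choosing the noise for the best privacy–accuracy trade-off

The stationary error satisfies $\mathbb E|x_\infty-\arg\min f|^2\le\operatorname{Tr}\Sigma/(2\kappa)$. Following Borovykh et al., we therefore fix $\operatorname{Tr}\Sigma=\zeta$.

Suppose that $\nabla f'-\nabla f$ has norm at most $\Delta$ and takes values in a known subspace $\mathcal V$ of dimension $n$. Minimising (2) would put all the noise in $\mathcal V$. The time-uniform problem has a different answer. Let $\mathcal R(\Sigma)$ be the supremum of $KL(p_t\|p'_t)$ over such $\kappa$-strongly convex pairs, all starting points and all $t$.

**Proposition 4.1.** As $d/n\to\infty$,

$$\inf_{\operatorname{Tr}\Sigma=\zeta}\mathcal R(\Sigma)=(1+o(1))\,\frac{n\Delta^2}{4\kappa\zeta}\log\frac dn .$$

An asymptotically optimal choice is $\Sigma=(1-\theta)\frac\zeta nP_{\mathcal V}+\theta\frac\zeta dI$, where $P_{\mathcal V}$ is the orthogonal projection and $\theta=1/\log(d/n)$.

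*Proof.* For the stated matrix we may take $S^2=n\Delta^2/((1-\theta)\zeta)$, and $K\le d/(\theta n)$. The upper bound follows from (4).

Now let $\Sigma$ be arbitrary, with trace $\zeta$. There are orthogonal unit vectors $\omega_1\in\mathcal V$ and $\omega_2$ with $\omega_1^T\Sigma\omega_1\le\zeta/n$ and $\omega_2^T\Sigma\omega_2\le\zeta/(d-1)$. Apply Lemma 2.2 with

$$t=\tfrac12\log\tfrac{d-1}{n},\qquad m=\Delta\omega_1,\qquad\omega(s)=e^{-s}\omega_1+\sqrt{1-e^{-2s}}\,\omega_2 .$$

The numerator of $\Lambda$ is $\Delta t$. Since $e^s|\Sigma^{1/2}\omega|\le\sqrt{\zeta/n}\,(1+e^{s-t})$, the denominator is at most $\sqrt{\zeta/n}\,(\sqrt t+1)$. The lower bound follows from $\mathcal R(\Sigma)\ge\Lambda^2/2$. ∎

Isotropic noise gives $\mathcal R=d\Delta^2/(\kappa\zeta)$. Shaping the noise thus reduces the factor $d$ to $\frac n4\log\frac dn$. No covariance reduces it to the factor $n$ suggested by the whitened sensitivity.

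## 5 Discussion on what influences the delay

The upper bound uses only the contraction rate and the ratio of the extreme noise levels. It therefore extends in two directions. Both proofs are in Appendix A.3.

**Discrete time.** Consider $x_j=x_{j-1}-\eta\nabla f(x_{j-1})+\sqrt\eta\,\Sigma^{1/2}\xi_j$, with independent standard Gaussian $\xi_j$, and its primed counterpart.

**Proposition 5.1.** Suppose that $|h|\le S$ and that $x\mapsto x-\eta\nabla f(x)$ is $c$-Lipschitz, with $0<c<1$. Put $N_*=\lceil\log K/(2\log(1/c))\rceil$ and $n=(N-N_*)_+$. The laws after $N$ steps are $\mu$-GDP with

$$\mu^2=\eta S^2\Big[\min(N,N_*)+\frac{1+c}{1-c}\cdot\frac{1-c^n}{1+c^n}\Big].$$

For $K=1$ this is the bound of Bok et al.

**State-dependent noise.** Replace the drifts in (1) by $b$ and $b'$, and let the common covariance depend on the state.

**Proposition 5.2.** Suppose that $b$, $b'$ and $\Sigma^{1/2}$ are Lipschitz, that $\lambda I\preceq\Sigma(x)\preceq K\lambda I$ for some $\lambda>0$, and that $|\Sigma^{-1/2}(b-b')|\le S$. Suppose also that

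$$2\langle b(x)-b(y),x-y\rangle+\|\Sigma^{1/2}(x)-\Sigma^{1/2}(y)\|_F^2\le-2\kappa|x-y|^2 .$$

Then $KL(p_t\|p'_t)\le\mu_t^2/2$.

## 6 Conclusion

Anisotropic noise postpones privacy amplification by exactly $(\log K)/(2\kappa)$ in the worst case. Directions that the data never touch still need noise, because they can record the directions that the data do touch. A small isotropic floor is asymptotically the best protection. We have not determined the exact curve in dimension two, or under a prescribed smoothness constant. For invariant measures our lower bounds are sharp only to leading order.

## A Proofs and auxiliary results

In A.1 and A.2, $\theta=1$ denotes the dynamics of $f$ and $\theta=0$ those of $f'$.

### A.1 Proof of Lemma 2.2

By approximation and a diagonal argument, we may assume that $\omega$ and $m$ are smooth. If $m$ is not constant, we may also assume $|\Sigma^{-1/2}m|<S$.

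*A time-dependent linear model.* Fix $\varepsilon>0$ and put

$$b=1+\varepsilon,\qquad n=\varepsilon\omega+\dot\omega,\qquad H=bI+\varepsilon^{-1}nn^T .$$

Since $\langle n,\omega\rangle=\varepsilon$, we have $H\omega=(b+\varepsilon)\omega+\dot\omega$. Hence $\eta(s)=e^{(b+\varepsilon)s}\omega(s)$ solves $\dot\eta=H\eta$. Let

$$d\xi_s=(-H\xi_s+\theta m)\,ds+\Sigma^{1/2}dW_s,\qquad\xi_0=0. \tag{7}$$

As $H$ is symmetric,

$$\langle\eta(t),\xi_t\rangle=\theta\int_0^t\langle\eta,m\rangle\,ds+\int_0^t\langle\Sigma^{1/2}\eta,dW_s\rangle .$$

After division by its standard deviation, this variable has law $\mathcal N(\theta\Lambda_\varepsilon,1)$, where $\Lambda_\varepsilon\to\Lambda$ as $\varepsilon\to0$. It remains to approximate (7) by autonomous dynamics.

*A third coordinate as a clock.* Choose a unit vector $\nu\perp\Pi$ and put $\Gamma(s)=e^{-bs}\nu$. There exist $U,V\in C_c^\infty(\mathbb R^d)$ with

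$$U(\Gamma(s))=0,\qquad\nabla U(\Gamma(s))=n(s),\qquad\nabla V(\Gamma(s))=m(s),\qquad|\Sigma^{-1/2}\nabla V|\le S .$$

To construct $V$, write $x=y+z\nu$ with $y\perp\nu$. Take $\tilde m\in C_c^\infty(\mathbb R;\Pi)$ with $\tilde m(e^{-bs})=m(s)$ and $\sup|\Sigma^{-1/2}\tilde m|<S$. Take a smooth cutoff $0\le\chi(y)\le1$ that equals one near the origin, is supported in $|y|\le\delta$, and satisfies $|y||\nabla\chi|\le\delta$. A slowly varying function of $\log|y|$ has these properties.

Then $V=\chi(y)\langle\tilde m(z),y\rangle$ has gradient $\chi\tilde m+O(\delta)$, which suffices for small $\delta$. The function $U$ is built in the same way from $n$. If $m$ is constant, take $V(x)=\langle m,x\rangle$ instead.

For large $R$, let $\psi_R(v)=R(\sqrt{1+v^2/R}-1)$. Then $|\dot\psi_R|\le\sqrt R$ and $0\le\ddot\psi_R\le1$, and $\dot\psi_R(v)\to v$ locally uniformly. Define

$$f'(x)=\tfrac b2|x|^2+\varepsilon^{-1}\psi_R\big(RU(x/R)\big),\qquad f(x)=f'(x)-RV(x/R).$$

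Both Hessians equal $bI+\varepsilon^{-1}\ddot\psi_R\,\nabla U\nabla U^T+O(R^{-1/2})$, uniformly in $x$. They are therefore uniformly bounded, and at least $I$ for large $R$. Also $\nabla f'-\nabla f=\nabla V(x/R)$, so the pair is admissible.

Start the dynamics at $R\nu$ and subtract the path $R\Gamma(s)$. The resulting process starts at zero, and its drift at the point $\xi$ is

$$-b\xi-\varepsilon^{-1}\dot\psi_R\big(RU(\Gamma+\xi/R)\big)\nabla U(\Gamma+\xi/R)+\theta\nabla V(\Gamma+\xi/R).$$

These drifts are uniformly Lipschitz. As $R\to\infty$ they converge to $-H\xi+\theta m$, locally uniformly in $(s,\xi)$. Grönwall's inequality gives pathwise convergence to the solution of (7). Letting $R\to\infty$ and then $\varepsilon\to0$ proves (5). ∎

### A.2 Proof of Theorem 2.5

We use pairs of low-noise coordinates that are charged at rare random times and then decay. The decay rate of one member of each pair depends slightly on the sensitive coordinate. Their ratio then records the integral of that coordinate since the last charge.

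Fix $\alpha\in(0,1/4)$ and an integer $n\ge1$, and let $\ell\to\infty$. Implied constants may depend on $\alpha$, $n$ and $S$.

We need the Darling–Erdős limit theorem (Leadbetter et al., 1983, Theorem 12.3.5). If $N$ is a centred stationary Gaussian process with covariance $\frac12e^{-|s|}$, then as $T\to\infty$,

$$\mathbb P\Big(\max_{[0,T]}N\le B(T)+\frac u{2\sqrt{\log T}}\Big)\to e^{-e^{-u}},\qquad B(T)=\sqrt{\log T}+\frac{\log\log T-\log\pi}{4\sqrt{\log T}} .$$

Write $B=B(\ell)$. For fixed $\tau>0$ we have $2\sqrt{\log\ell}\,(B(\tau\ell)-B)\to\log\tau$, and hence

$$\mathbb P\Big(\max_{[-\tau\ell,0]}N\le B+\frac u{2\sqrt{\log\ell}}\Big)\to\exp(-\tau e^{-u}). \tag{8}$$

*The losses.* Take $d=3n+1$, with coordinates $v$ and $(w^j,y^j,z^j)_{j\le n}$. Give $v$ and the $w^j$ noise variance $1$. Give the $y^j$ and $z^j$ noise variance $e^{-2\ell}=1/K$. Choose the following smooth functions.

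- $\phi(v)=v$ for $|v|\le2\ell$, with $|\phi|\le3\ell$ and first two derivatives $O(1)$.
- $\rho:\mathbb R\to[0,1]$ vanishes below $B+1/\ell$ and equals one above $B+2/\ell$, with first two derivatives $O(\ell^2)$.
- $\chi\in C_c^\infty(\mathbb R^2)$ is fixed and equals one on $[-1,1]^2$.

With $\varepsilon=\ell^{-4}$, put

$$G=\varepsilon\sum_{j=1}^n\chi(y^j,z^j)\Big[\rho(w^j)(y^j+z^j)+\tfrac12\phi(v)(y^j)^2\Big],\qquad f'=\tfrac12|x|^2-G,\qquad f=f'-Sv .$$

Both $\nabla G$ and $\nabla^2G$ are $O(\ell^{-2})$ uniformly. The whitened sensitivity is $S$, and the Hessians are $I+O(\ell^{-2})$. We correct the convexity constant at the end.

Run the stationary solution on the whole time axis. Variation of constants gives

$$x_s=\theta Se_v+N_s+O(\ell^{-2}),\qquad N_s=\int_{-\infty}^se^{r-s}\Sigma^{1/2}dW_r, \tag{9}$$

where $e_v$ is the unit vector of the coordinate $v$ and the error bound is deterministic. The coordinates of $N$ are independent.

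*What a pair records.* Let $\mathcal G$ be the event that every coordinate of $\Sigma^{-1/2}N$ stays in $[-\ell,\ell]$ during $[-\ell,0]$. Gaussian concentration on unit intervals gives $\mathbb P(\mathcal G^c)\le e^{-c\ell^2}$ for some $c>0$.

On $\mathcal G$, (9) gives $|v|\le2\ell$ and $|y^j|,|z^j|<1$ during this period, so the cutoffs are inactive. Drop the index $j$, and put $\tilde y=y-N^y$ and $\tilde z=z-N^z$. Then

$$\dot{\tilde z}=-\tilde z+\varepsilon\rho(w),\qquad\dot{\tilde y}=-(1-\varepsilon v)\tilde y+\varepsilon vN^y+\varepsilon\rho(w).$$

Let $J(s)=\int_s^0v_r\,dr$, so that $|J|\le2\ell^2$. Let $\sigma(ds)=\varepsilon e^s\rho(w_s)\,ds$ on $[-\ell,0]$. Solving the two equations gives

$$z_0=\int d\sigma+O(\ell e^{-\ell}),\qquad y_0=\int e^{\varepsilon J}d\sigma+O(\ell e^{-\ell}).$$

Moreover $(e^{\varepsilon J}-1)/\varepsilon=J+O(1)$. Therefore, on $\mathcal G$,

$$z_0\ge e^{-(1-\alpha)\ell}\quad\Longrightarrow\quad\frac{y_0-z_0}{\varepsilon z_0}=\frac{\int J\,d\sigma}{\int d\sigma}+O(1). \tag{10}$$

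Our test is the set

$$E=\bigcup_{j\le n}\Big\{z^j\ge e^{-(1-\alpha)\ell}\ \text{ and }\ \frac{y^j-z^j}{\varepsilon z^j}\ge(1-4\alpha)S\ell\Big\}.$$

*The case $\theta=0$.* On $\mathcal G\cap\{x_0\in E\}$, (10) implies $\max J\ge(1-4\alpha)S\ell-O(1)$. On $\mathcal G$ the function $J$ is $2\ell$-Lipschitz. The same inequality therefore holds at a point of a fixed grid of mesh $1/\ell$.

By (9), $J(s)=\int_s^0N^v_r\,dr+O(1)$. This integral is a centred Gaussian of variance at most $\ell$. A union bound over the $O(\ell^2)$ grid points yields

$$p'_\infty(E)\le\exp\big(-\tfrac12(1-4\alpha)^2S^2\ell+O(\log\ell)\big). \tag{11}$$

*The case $\theta=1$.* With probability tending to one, $\mathcal G$ holds together with two further properties:

- $J(s)\ge S|s|-\ell^{2/3}$ on $[-\ell,0]$, by the same union bound.
- Each $N^{w^j}$ oscillates by at most $\ell^{-1/3}$ on all subintervals of $[-\ell,0]$ of length $1/\ell$, by the Gaussian modulus of continuity.

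Choose $u>0$ with $(1-2\alpha)e^{-u}>1-3\alpha$. Let $\mathcal B_j$ be the event that $N^{w^j}\le B$ throughout $[-(1-3\alpha)\ell,0]$, but $N^{w^j}>B+u/(2\sqrt{\log\ell})$ somewhere in $[-(1-2\alpha)\ell,0]$. These events are independent, and (8) gives

$$\liminf\mathbb P(\mathcal B_j)\ge q:=e^{-(1-3\alpha)}-\exp\big(-(1-2\alpha)e^{-u}\big)>0 .$$

Suppose that $\mathcal B_j$ holds along with the properties above. Then $\rho(w^j)=1$ on a subinterval of $[-(1-2\alpha)\ell,0]$ of length $1/\ell$. Hence $\int d\sigma\ge\ell^{-5}e^{-(1-2\alpha)\ell}$, and $z_0^j\ge e^{-(1-\alpha)\ell}$ for large $\ell$.

Also, $\sigma$ is carried by $s\le-(1-3\alpha)\ell$, where $J\ge(1-3\alpha)S\ell-\ell^{2/3}$. By (10), $x_0\in E$. Consequently

$$\liminf p_\infty(E)\ge1-(1-q)^n. \tag{12}$$

*Conclusion.* We have $KL(p\|p')\ge p(E)\log(1/p'(E))-\log2$. Together with (11) and (12), this gives

$$KL(p_\infty\|p'_\infty)\ge\big(1-(1-q)^n-o(1)\big)(1-4\alpha)^2\,\frac{S^2}4\log K .$$

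Finally, carry out the construction with $(1-\alpha)S$ in place of $S$, and rescale as in Section 2 so that the convexity constant is $1$. The sensitivity changes by a factor $1+o(1)$, so the pair becomes admissible. The Hessians remain $I+o(1)$. Choose $\alpha$ small and then $n$ large, both depending only on $\delta$. ∎

### A.3 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Normalise so that $I\preceq\Sigma\preceq KI$. If $n=0$, set $a_j=1$ for all $j$. Otherwise let $b_i=\frac{1+c}{1+c^n}c^{n-i}$ for $1\le i\le n$. Summing geometric series gives

$$\sum_ic^{n-i}(1-b_i)=0,\qquad\sum_ib_i^2=\frac{1+c}{1-c}\cdot\frac{1-c^n}{1+c^n}.$$

Insert $N_*$ ones into this sequence to obtain a nondecreasing sequence $a_1,\dots,a_N$. Put $\beta_j=k(1-a_j)_+-(a_j-1)_+$. Since $kc^{N_*}\le1$, we have $\sum_jc^{N-j}\beta_j\le0$.

Let $F(x)=x-\eta\nabla f(x)$. Starting from $y_0=x_0$, run the primed iteration with the same noise and the extra step $\eta\Sigma^{1/2}u_j$, where

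$$u_j=\min(a_j,1)\,h(y_{j-1})+\eta^{-1}\Sigma^{-1/2}v_j .$$

Here $v_j$ is $F(x_{j-1})-F(y_{j-1})$ clipped to length $\eta S(a_j-1)_+$. Then $|u_j|\le Sa_j$ and

$$|x_j-y_j|\le\big(c|x_{j-1}-y_{j-1}|+\eta S\beta_j\big)_+ .$$

The $\beta_j$ are nonincreasing, so induction gives $|x_j-y_j|\le\eta S(\sum_{i\le j}c^{j-i}\beta_i)_+$. Thus $x_N=y_N$.

Realise $\sqrt\eta\,\xi_j$ as Brownian increments and regard $u$ as piecewise constant. Then $\int|u|^2\le\eta S^2\sum a_j^2=\mu^2$, and the change of measure in Theorem 2.3 applies. ∎

*Proof of Proposition 5.2.* Normalise so that $\kappa=\lambda=1$. By convexity of relative entropy, we may assume a deterministic start. Use the coupling of Theorem 2.3, with $h=\Sigma^{-1/2}(b-b')$ and with $\Sigma$ evaluated at $y_s$ in the definitions of $y$ and $u$.

Itô's formula and the contraction hypothesis give (6) for $\|z_s\|_{L^2}$. Hence $\|z_s\|_{L^2}\le r(s)$ and $\|u_s\|_{L^2}\le Sa(s)$.

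For adapted $u$, the law of $W+\int u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1). The process $y$ is the strong solution of the primed equation driven by $W+\int u$. So $KL(\mathrm{Law}(y_s)\|p'_s)\le\mu_t^2/2$ for $s<t$. Let $s\uparrow t$. ∎

## B The quadratic objective function: proof of Theorem 2.6

The invariant measures are $\mathcal N(A^{-1}m,V)$ and $\mathcal N(0,V)$, where $V=\int_0^\infty e^{-rA}\Sigma e^{-rA}dr$ solves $AV+VA=\Sigma$. Therefore

$$2KL(p_\infty\|p'_\infty)=m^TA^{-1}V^{-1}A^{-1}m=\sup_{\xi\ne0}\frac{\big(\int_0^\infty\langle m,e^{-rA}\xi\rangle\,dr\big)^2}{\int_0^\infty|\Sigma^{1/2}e^{-rA}\xi|^2dr}. \tag{13}$$

*Part 1.* We have $mm^T\preceq S^2\Sigma$. So (13) is at most

$$S^2\operatorname{Tr}\big(A^{-1}V^{-1}A^{-1}(AV+VA)\big)=2S^2\operatorname{Tr}A^{-1}.$$

*Part 2, upper bound.* Put $T=2\ell/\pi$. We must show that $2Q(K)\sim S^2T$.

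Normalise so that $I\preceq\Sigma\preceq KI$. For complex $z$, let $g(z)=\Sigma^{1/2}e^{-zA}\xi$ and

$$F(z)=|V^{1/2}e^{-zA}\xi|=\Big(\int_0^\infty|g(z+r)|^2dr\Big)^{1/2}.$$

Scale $\xi$ so that $F(0)=1$. The quotient in (13) is then at most $S^2(\int_0^\infty|g|)^2$.

The function $\log F$ is subharmonic, and $F\le1$ on $[0,\infty)$. Since $A$ is symmetric and $A\succeq I$, we have $|g(z+r)|\le ke^{-\operatorname{Re}z}|g(r)|$ for $\operatorname{Re}z\ge0$. Thus

$$\log F(z)\le\ell-\operatorname{Re}z . \tag{14}$$

On the half-plane $\operatorname{Re}w>0$, consider the subharmonic function

$$u(w)=\log F\big(\sqrt{w^2+T^2}\big)+\operatorname{Re}w .$$

It is bounded above, by (14) and the boundedness of $\sqrt{w^2+T^2}-w$. Its boundary values are at most $0$ on $[-iT,iT]$, where the square root is real. They are at most $\ell$ on the rest of the imaginary axis.

Seen from $w=\delta T$, where $0<\delta<1$, the latter set has harmonic measure $\frac2\pi\arctan\delta$. With $T_1=T\sqrt{1+\delta^2}$, the maximum principle therefore gives

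$$F(T_1)\le e^{-T(\delta-\arctan\delta)} .$$

Apply Cauchy–Schwarz on $[0,T_1]$, on $[T_1,2\ell]$, and on the unit intervals beyond. Using (14),

$$\int_0^\infty|g|\le\sqrt{T_1}+\sqrt{2\ell}\,F(T_1)+\sum_{j\ge0}F(2\ell+j)\le\sqrt{T_1}+o(1),$$

uniformly in $d$, $A$, $\Sigma$ and $\xi$. Let $K\to\infty$ and then $\delta\to0$.

*Part 2, lower bound.* We construct a combination of the functions $e^{-\lambda r}$, $\lambda\ge1$, that is spread over $[0,T]$ and has coefficients of total size $O(k)$. The formula is suggested by the Kontorovich–Lebedev transform.

Fix a nonzero $\chi\ge0$ in $C_c^\infty((0,1))$, and let $\psi(u)=\frac1{2\pi}\int\chi(s)e^{isu}ds$. Integration by parts gives $|\psi(u)|\le Ce^{|\operatorname{Im}u|}(1+|u|)^{-2}$. Define the real function

$$\varphi(r)=T\int_{\mathbb R}\psi(Tu)e^{-ir\sinh u}du .$$

Plancherel's theorem in the variable $\sinh u$ gives

$$\int_{\mathbb R}\varphi^2=2\pi T^2\int_{\mathbb R}\frac{|\psi(Tu)|^2}{\cosh u}\,du\le T\int\chi^2. \tag{15}$$

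For $r\ge0$, we have $|e^{-ir\sinh u}|\le1$ in the strip $-\pi/2\le\operatorname{Im}u\le0$. Moving the contour to its lower edge yields

$$\varphi(r)=\int_{\mathbb R}T\psi\big(T(y-i\pi/2)\big)e^{-r\cosh y}dy .$$

The coefficients here have total variation at most $Ce^{\pi T/2}=Ck$. Using $\int e^{i\tau y}/\cosh y\,dy=\pi/\cosh(\pi\tau/2)$, we also find

$$\int_0^\infty\varphi=T\int\frac{\chi(s)}{1+e^{-\pi sT}}\,ds=(1+o(1))\,T\int\chi . \tag{16}$$

Take real parts and Riemann sums in the integral over $y$. This approximates $\varphi$ arbitrarily well in $L^1\cap L^2(0,\infty)$ by a finite sum $\tilde\varphi(r)=\sum_ic_ie^{-\lambda_ir}$, with $\lambda_i\ge1$ and $M:=\sum_i|c_i|\le2Ck$. Set

$$A=\operatorname{diag}(\lambda_i),\qquad\omega_i=\sqrt{|c_i|/M},\qquad\xi_i=\operatorname{sgn}(c_i)\sqrt{M|c_i|},$$

and take $\Sigma=I+(K-1)\omega\omega^T$ and $m=Sk\omega$. Then $|\omega|=1$, $|\xi|=M$, $|\Sigma^{-1/2}m|=S$ and $\langle\omega,e^{-rA}\xi\rangle=\tilde\varphi(r)$. By (13), (15) and (16),

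$$2Q(K)\ge\frac{S^2K\big(\int_0^\infty\tilde\varphi\big)^2}{K\int_0^\infty\tilde\varphi^2+M^2/2}\ge(1-o(1))\,S^2T\,\frac{(\int\chi)^2}{\int\chi^2}.$$

Let $K\to\infty$, and then let $\chi$ approach the indicator of $(0,1)$. ∎
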